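# Designs that Provide Optimal Power in Logistic Experiments with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local power of two-arm experiments with a binary response when the number of covariates is proportional to the number of subjects. The response follows a logistic model with Gaussian covariates. Power is averaged over Gaussian coefficients of known scale and over a shrinking range of intercepts. We find the asymptotically largest power over all tests and all designs that assign subjects before any response is seen. It is determined by the largest information in a Gaussian linear model whose noise variance we give explicitly, and an exact randomization test attains it. Every blocking design with even blocks, including pairwise matching, has the same best power as complete randomization. The optimal design is strictly better, but it does not reach the power available when the coefficients are known.

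## 1 Background

We study an experiment with $N=2n$ *subjects*, two *arms* and a binary *response*. Each subject has $p$ *covariates*, all of which are seen before anyone is assigned. An *allocation* is a vector $w\in\{-1,+1\}^N$, and a *design* is a rule for drawing the allocation given the covariates. The experimenter picks a design and a test, and wants the most power against a small log odds ratio.

Azriel, Kapelner and Krieger (2025) treat this problem for blocking designs analyzed by the Cochran–Mantel–Haenszel test (CMHT). They give a balance condition for asymptotic optimality. With many covariates they recommend the pairwise matching (PM) design of Greevy et al. (2004). They leave out other designs as intractable, and they note that logistic regression is hard to analyze because its information depends on the unknown coefficients. We address both obstacles in the logistic model of their simulations, with random coefficients and with $p$ proportional to $N$.

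In this regime neither of the usual tools removes the effect of the covariates. Matching loses its efficiency for unadjusted estimation once $p$ is of order $\log N$ (Cytrynbaum, 2026). Regression adjustment is limited because the coefficients cannot be estimated consistently (Sur and Candès, 2019). The design and the analysis therefore both matter to first order.

For a Gaussian linear response the information is a known quadratic form in $w$, and its optimization is well studied (Kasy, 2016; Bhat et al., 2020). For a logistic response, the closest results are the Bayes estimation errors of Barbier et al. (2019) and the posterior marginals of Sáenz and Sur (2026). Both assume that the subjects' regressors are independent. For the treatment indicator this corresponds to coin flipping, whereas a balancing design ties all subjects together. We know of no earlier result that gives the best attainable power for such designs.

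We show that, for the purpose of design, the logistic experiment can be replaced by a linear one. Section 2 describes the model, Section 3 gives the optimal power, Section 4 compares designs and Section 5 concludes. All proofs are in the Supporting Information.

## 2 Problem Setup

Let $p/N\to\kappa\in(0,\infty)$, and fix $\gamma>0$, $\mu\in\mathbb R$, $c>0$ and $\alpha\in(0,1)$. The rows $x_i$ of the covariate matrix $X$ are independent $\mathcal N(0,\gamma^2I/p)$ vectors. Given everything else, the responses are independent with

$$\mathbb P(Y_i=1)=\sigma(\beta_0+x_i^\top\theta+\beta_TW_i),\qquad \sigma(y)=1/(1+e^{-y}).\tag{1}$$

We take $\theta\sim\mathcal N(0,I_p)$ and $\beta_0$ uniform on $[\mu-N^{-1/4},\mu+N^{-1/4}]$, independently of each other and of $(X,W)$. Thus no direction in covariate space is favored, and the intercept is unknown on the scale $N^{-1/2}$.

A design is any conditional law of $W$ given $X$. A test is any function of $(X,W,Y)$ with values in $[0,1]$. It has *level* $\alpha$ if its expectation is at most $\alpha$ when $\beta_T=0$. Its *power* is its expectation when $\beta_T=c/\sqrt N$. Both expectations are over all random quantities, so every test with level $\alpha$ at all fixed $(\beta_0,\theta)$ is included. With $\Phi$ the standard normal distribution function, put

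$$\Pi(Q):=\Phi\big(c\sqrt Q+\Phi^{-1}(\alpha)\big).$$

Let $Z\sim\mathcal N(0,1)$, and write $f_V(a):=\mathbb Ef(a+\sqrt VZ)$ for a function $f$. For $q\in[0,1]$ define

$$\iota_V:=\frac{(\sigma_V')^2}{\sigma_V(1-\sigma_V)},\qquad h(q):=\mathbb E\,\iota_{\gamma^2(1-q)}(\mu+\gamma\sqrt q\,Z).$$

This is the information per subject when a fraction $q$ of the variance of $x_i^\top\theta$ is known. In particular, $\Pi(h(1))$ is the limiting power when the coefficients are known. Define $q_*$, $h_*$, $V_*$ and $\omega$ by

$$\kappa q_*=\gamma^2(1-q_*)h(q_*),\qquad h_*:=h(q_*),\qquad V_*:=\gamma^2(1-q_*),\qquad \omega:=1/h_*-V_*.\tag{2}$$

The first equation is the fixed point equation of Barbier et al. (2019). Lemma 1 shows that it has a unique solution and that

$$h(0)<h_*<1/\omega<h(1).$$

We use the following test. Omit the treatment term from (1), and let $\hat\beta_0$ maximize the likelihood with $\theta$ integrated out. Let $r_i$ be $Y_i$ minus the posterior mean of $\sigma(\hat\beta_0+x_i^\top\theta)$, computed at that intercept. If all responses are equal, set $r=0$. The *residual test* rejects when

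$$\mathbb P\big(W'^\top r\ge W^\top r\mid X,W,Y\big)\le\alpha,$$

where $W'$ is a new draw from the design. It is a randomization test, so its level holds in finite samples under the null of no effect, whether or not (1) is correct. Using a blocking design and $Y$ in place of $r$ gives the exact CMHT.

## 3 Main result

For an allocation $w$ define

$$Q(w):=\frac1N\min_{t\in\mathbb R,\;b\in\mathbb R^p}\Big\{\frac1\omega\|w-t\mathbf 1-Xb\|^2+\|b\|^2\Big\},\tag{3}$$

and let $z(w):=(w-t\mathbf 1-Xb)/\omega$ at the minimizer. Then $NQ(w)$ is the information about $\beta_T$ in the *linear* model that has the predictor in (1), an unknown intercept and Gaussian noise of variance $\omega$. Also define

$$R:=(\omega I+XX^\top)^{-1},\qquad Q_N^*:=\mathbb E\max_{w\in\{\pm1\}^N}\frac{w^\top Rw}{N}.\tag{4}$$

The *jittered design* with parameter $\epsilon$ draws an independent copy $X'$ of $X$ and computes $R$ from $\sqrt{1-\epsilon^2}X+\epsilon X'$. It then picks $W$ uniformly among the maximizers of $w^\top Rw$.

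**Theorem 3.1.** *Consider the model of Section 2.*

*(i) Uniformly over all designs and all level $\alpha$ tests, the power is at most $\Pi(Q_N^*)+o(1)$.*

*(ii) If $\epsilon_N\to0$ slowly enough, the residual test under the jittered design has power $\Pi(Q_N^*)+o(1)$.*

We can also evaluate a given design. Let $\Sigma_W:=\mathbb E[WW^\top\mid X]$, and let $Q_N$ be a nonrandom sequence bounded away from zero. We call a sequence of designs *regular with information $Q_N$* if

- (R1) $Q(W)-Q_N\to0$ in probability;
- (R2) $\lim_{M\to\infty}\limsup_N\mathbb E\,N^{-1}\sum_iz_i(W)^2\,1\{|z_i(W)|>M\}=0$;
- (R3) $\mathbb E\operatorname{tr}(\Sigma_W^2)=o(N^2)$.

Condition (R2) says that no small group of subjects carries a fixed share of the information. Condition (R3) says that two draws from the design are nearly orthogonal. Krieger et al. (2020) point out the importance of this property for randomization tests.

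**Theorem 3.2.** *Consider the model of Section 2 and a regular design with information $Q_N$. The residual test has power $\Pi(Q_N)+o(1)$, and every level $\alpha$ test has power at most $\Pi(Q_N)+o(1)$.*

The proofs, in Appendix A.2, face three difficulties.

First, the leave-one-out method (Talagrand, 2011) needs the removed covariate vector to be independent of everything else. Here the allocation depends on it arbitrarily. We show that a nearly worst allocation can be chosen to reveal only a bounded amount about each subject, which is enough. The choice uses the exponential mechanism of McSherry and Talwar (2007) and a notion of stability from Raginsky et al. (2016).

Second, allocations that violate (R2) need not give a Gaussian limit. We handle them by giving the analyst extra data on a few subjects.

Third, the unjittered optimum is too concentrated for a randomization test. Jittering produces many nearly orthogonal near-optima, an idea from the multiple valley phenomenon of Chatterjee (2014).

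**Remark 3.1.** In the model of Section 2, regular designs are ranked by the ridge regression criterion (3), and maximizing that criterion is asymptotically optimal among all designs. The binary nature of the response enters the criterion only through the number $\omega$.

## 4 Comparison of Designs

A *blocking design* partitions the subjects into blocks of even size, using $X$ in any way. It treats a random half of each block, independently across blocks. PM and complete randomization are the extreme cases. Put

$$\bar h:=\frac1{\omega+\gamma^2\max(0,1-\kappa^{-1/2})^2},$$

and define $k_\kappa$ by $\mathbb P(|Z|\le k_\kappa)=2^{-1/\kappa}$.

**Theorem 4.1.** *Consider the model of Section 2.*

*(i) Every blocking design is regular with information $h_*$.*

*(ii) Under PM with any matching rule, the power of the one-sided CMHT tends to $\Pi(h(0))$.*

*(iii) We have $h_*<\bar h<h(1)$ and*

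$$\max\Big\{h_*+\frac2\pi(\bar h-h_*),\ \frac1{\omega+\gamma^2k_\kappa^2}\Big\}\le\liminf Q_N^*\le\limsup Q_N^*\le\bar h.$$

There are thus four strictly ordered levels of information:

| Design and analysis | Information per subject |
|---|---|
| PM with the CMHT | $h(0)$ |
| Any blocking design with its best test | $h_*$ |
| Best design with its best test | $Q_N^*$ |
| Known coefficients | $h(1)$ |

The bounds on $Q_N^*$ nearly coincide when $\kappa$ is small. With at least five subjects per covariate we have $k_\kappa^2<0.002$, so all limit points of $Q_N^*$ lie between $1/(\omega+0.002\gamma^2)$ and $1/\omega$.

The last gap in the table has a simple source. In a linear model, an allocation orthogonal to the covariates removes the whole cost of not knowing $\theta$. In a logistic model, the subjects carry weights $\sigma'(\beta_0+x_i^\top\theta)$ that are unknown at the design stage. Exact balance then corresponds to $1/\omega$, which is less than $h(1)$.

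## 5 Discussion

We determined the optimal local power of a logistic experiment with proportionally many Gaussian covariates, over both the design and the test. In this regime matching gives no first-order gain over complete randomization. Balancing all covariates jointly does give a gain, and no analysis of a blocked experiment can recover it.

The results are asymptotic, and they concern average power under Gaussian coefficients. The level of the residual test needs neither the model nor the true $\gamma$, but its optimality uses both. The jittered design also requires $\omega$ and the solution of a binary quadratic program, for which we give no efficient algorithm.

Several questions remain. We do not prove that $Q_N^*$ converges, and we have not treated non-Gaussian covariates. Our upper bound also does not cover designs that learn the weights from early responses.

## References

Abbe, E., Li, S. and Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. arXiv:2102.13069.

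Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

Azriel, D., Kapelner, A. and Krieger, A. M. (2025). Block designs that provide optimal power in the Cochran–Mantel–Haenszel test. arXiv:2507.08125.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices.* Springer.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 5451–5460.

Bhat, N., Farias, V. F., Moallemi, C. C. and Sinha, D. (2020). Near-optimal A-B testing. *Management Science* 66, 4477–4495.

Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

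Greevy, R., Lu, B., Silber, J. H. and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. *Biostatistics* 5, 263–275.

Kasy, M. (2016). Why experimenters might not always want to randomize, and what they could do instead. *Political Analysis* 24, 324–338.

Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *Proceedings of FOCS.*

Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Physical Review E* 64, 056131.

Perkins, W. and Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. *Proceedings of STOC.*

Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y. and Xu, A. (2016). Information-theoretic analysis of stability and bias of learning algorithms. *IEEE Information Theory Workshop.*

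Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 14516–14525.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.

# Supporting Information

## A.1 Posterior Calculations

The constants $C$ do not depend on $N$. We write $\|X\|$ for the operator norm, whose moments are bounded. The convex set $\mathcal X:=\{\|X\|\le2\gamma(1+\kappa^{-1/2})\}$ has probability tending to one. For the Poincaré, Brascamp–Lieb, logarithmic Sobolev and Gaussian concentration inequalities, see Bakry et al. (2014).

**An enlarged experiment.** Fix $X$, a vector $m\in\mathbb R^N$, a set $A$ of subjects and $\tau\ge1$. Let $X_A$ contain the rows in $A$. Under $P_{m,A}$ we draw $\theta\sim\mathcal N(0,I)$, put $\eta=m+X\theta$, and observe

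$$Y_i\sim\text{Bernoulli}(\sigma(\eta_i)),\qquad G=\sqrt\tau X_A\theta+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I).$$

Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ denote posterior means and covariances, and let $\hat\theta:=\langle\theta\rangle$. The Hessian of the negative log posterior is at least $I$. The Poincaré inequality therefore gives

$$\langle|f-\langle f\rangle|^k\rangle\le C_k\langle\|\nabla f\|^k\rangle\quad(k\ge2),\qquad C_2=1.\tag{5}$$

In particular $\|\operatorname{Cov}(\theta,f)\|^2\le\operatorname{Cov}(f,f)$.

Let $\ell(m)$ be the log marginal likelihood. Its gradient is $g:=Y-\langle\sigma(\eta)\rangle$. Its negative Hessian is $J:=\langle D\rangle-\operatorname{Cov}(\sigma(\eta),\sigma(\eta))$, where $D=\operatorname{diag}\sigma'(\eta)$. The Brascamp–Lieb inequality and the Woodbury identity give $J\succeq\langle(D^{-1}+XX^\top)^{-1}\rangle$. Hence

$$\langle D\rangle/(1+\|X\|^2/4)\preceq J\preceq I/4.\tag{6}$$

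The gradient of the log posterior has posterior mean zero, so

$$\hat\theta=X^\top g+\sqrt\tau X_A^\top\langle\varepsilon\rangle,\qquad\langle\varepsilon\rangle=G-\sqrt\tau X_A\hat\theta.\tag{7}$$

Put $\rho:=\langle\eta\rangle+\omega g$ and $K_A:=X(I+\tau X_A^\top X_A)^{-1}X^\top$. Let $\partial_v$ be the derivative in $m$ along $v$, with the data held fixed. Differentiating (7) gives

$$e(v):=\partial_v\rho=v-(\omega I+K_A)Jv.\tag{8}$$

The key proposition says that $e(v)$ is negligible, so that $J$ acts like $(\omega I+K_A)^{-1}$. Linear response formulas of this type appear heuristically in Opper and Winther (2001).

For $X\in\mathcal X$ let

$$\Delta_N(\epsilon):=\sup\mathbb E_{m,A}\,|z^\top e(v)|/N.$$

The supremum is over $|A|\le\epsilon N$, $\|m-\beta_0\mathbf 1\|_\infty\le M_0/\sqrt N$ and $v,z\in[-1,1]^N$ with $z\perp\mathbf 1$. For $X\notin\mathcal X$ put $\Delta_N(\epsilon)=0$.

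**Proposition 1.** *For fixed $\tau$ and $M_0$, $\ \lim_{\epsilon\to0}\limsup_N\mathbb E\Delta_N(\epsilon)=0$.*

The proof is in Appendix A.3. To use the proposition, extend (3) to

$$Q_A(w):=\frac1N\min_{t,b}\Big\{\frac1\omega\|w-t\mathbf 1-Xb\|^2+\|b\|^2+\tau\|X_Ab\|^2\Big\}\le\frac1\omega.\tag{9}$$

At the minimizer put $u:=w-t\mathbf 1$ and $z_A:=(u-Xb)/\omega$. The normal equations give

$$z_A=(\omega I+K_A)^{-1}u,\qquad z_A\perp\mathbf 1,\qquad Q_A=z_A^\top u/N.$$

Also $\|z_A\|\le\sqrt N/\omega$, and $|t|\le C$ on $\mathcal X$.

By (8), $u^\top Jv=z_A^\top v-z_A^\top e(v)$. Let $z^{>M}$ keep only the entries of $z_A$ that exceed $M$ in absolute value. Then $z_A$ is the centered version of $z^{>M}$ plus a vector orthogonal to $\mathbf 1$ with entries bounded by $2M$. Hence, on $\mathcal X$, for $\|v\|_\infty\le C$ and for $m,A$ as in the definition of $\Delta_N(\epsilon)$,

$$\mathbb E_{m,A}\,\frac{|u^\top Jv-z_A^\top v|}N\le C\Big(M\Delta_N(\epsilon)+\frac{\|z^{>M}\|}{\sqrt N}\Big).\tag{10}$$

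The constant here does not depend on $\tau$.

**Shifting the intercept.** Suppose that $A$ depends only on $(X,w)$. On $\mathcal X$, the laws of $\beta_0$ and $\beta_0+ct/\sqrt N$ are within $O(N^{-1/4})$ in total variation. Up to $o(1)$, we may therefore compute every power with $m=\beta_0\mathbf 1+cu/\sqrt N$ in place of $\beta_0\mathbf 1+cw/\sqrt N$. We do so from now on.

## A.2 Proof of Main Results

We use Lemmas 1–4, which are stated after the two proofs.

**Proof of Theorem 3.2.** Pass to a subsequence with $Q_N\to Q>0$, and take $A=\emptyset$. Condition on $(X,W,\beta_0)$ and consider $l(s):=\ell(\beta_0\mathbf 1+su/\sqrt N)$. Then $l''=-u^\top Ju/N$ is bounded on $\mathcal X$. By (10), Proposition 1, (R1) and (R2),

$$\sup_{0\le s\le c}\mathbb E_s|l''(s)+Q|\to0\quad\text{in probability}.$$

Let $\alpha'$ be the conditional size of a test. By Lemma 2, its conditional power is at most $\Phi(c\sqrt Q+\Phi^{-1}(\alpha'))+o_P(1)$. This function of $\alpha'$ is increasing and concave, and $\mathbb E\alpha'\le\alpha$. The upper bound follows.

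Now consider the residual test under the null. For $|\beta-\mu|\le1$ and $m=\beta\mathbf 1$, (5) and (7) give $\langle\|\eta\|^2\rangle\le CN$ on $\mathcal X$. Since $\sigma'(y)\ge e^{-|y|}/4$, Jensen's inequality and (6) give $\mathbf 1^\top J\mathbf 1\ge N/C$. The score for the intercept has mean zero and variance at most $N/4$. By concavity, $\hat\beta_0-\beta_0=O_P(N^{-1/2})$.

We have $r=g(\hat\beta_0\mathbf 1)$ and $\mathbf 1^\top r=0$. With $U:=u^\top g(\beta_0\mathbf 1)/\sqrt N$, it follows that

$$\frac{W^\top r}{\sqrt N}=U-\int_0^{\sqrt N(\hat\beta_0-\beta_0)}\frac{u^\top J\big((\beta_0+s/\sqrt N)\mathbf 1\big)\mathbf 1}N\,ds.$$

The integrand is bounded. For each $s$ it tends to zero in probability, by (10) with $v=\mathbf 1$ and the contiguity in Lemma 2. Thus $W^\top r/\sqrt N=U+o_P(1)$. The same holds for a second draw $W'$, with corresponding $u'$ and $U'$.

Write $z(w)=\tilde Rw$, where

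$$\tilde R:=R-\frac{R\mathbf 1\mathbf 1^\top R}{\mathbf 1^\top R\mathbf 1},\qquad\|\tilde R\|\le1/\omega.$$

By (R3), $\mathbb E(W^\top\tilde RW')^2\le\omega^{-2}\mathbb E\operatorname{tr}(\Sigma_W^2)=o(N^2)$. So by (10), the curvature of $\ell$ along $(\lambda u+\lambda'u')/\sqrt N$ tends to $(\lambda^2+\lambda'^2)Q$ for all real $\lambda,\lambda'$. Lemma 2 shows that $U$ and $U'$ are asymptotically independent $\mathcal N(0,Q)$ variables.

This gives the first two moments of the randomization distribution function at each point. They show that it converges in probability to the distribution function of $\mathcal N(0,Q)$. By contiguity the same holds under the alternative. There, Lemma 2 and Le Cam's third lemma give $W^\top r/\sqrt N\Rightarrow\mathcal N(cQ,Q)$. The power therefore tends to $\Pi(Q)$. ∎

**Proof of Theorem 3.1.** *Part (i).* Fix a small $\delta>0$, and put $\tau=1/\delta$ and $k=\lceil1/\delta\rceil$. Choose $\epsilon_0\le\delta$ as in Lemma 3(a). By Proposition 1, choose successively $\epsilon_1,\dots,\epsilon_k$ with

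$$\epsilon_{j+1}\le\epsilon_j/2,\qquad\limsup_N\mathbb E\Delta_N(\epsilon_{j+1})\le\delta^2\sqrt{\epsilon_j}.$$

Fix $X\in\mathcal X$ and $w$. The numbers $\max_{|A|\le\epsilon_jN}Q_A(w)$ decrease in $j$ and lie in $[0,1/\omega]$. So for some $j<k$, the values at $j$ and $j+1$ differ by at most $\delta/\omega$. Let $A$ attain the maximum at $j+1$.

Put $M=\omega^{-1}\sqrt{2/\epsilon_j}$. The set $E$ on which $|z_A|$ exceeds $M$ has at most $\epsilon_jN/2$ elements, so $|A\cup E|\le\epsilon_jN$. Lemma 3(b) gives $\|z^{>M}\|^2\le C\delta N$. For $l(s)=\ell(\beta_0\mathbf 1+su/\sqrt N)$ in the experiment enlarged by $A$, (10) gives

$$\sup_{0\le s\le c}\mathbb E_s|l''(s)+Q_A(w)|\le C\sqrt\delta+C\sum_{j<k}\epsilon_j^{-1/2}\Delta_N(\epsilon_{j+1}).$$

The right side does not depend on $w$, and its expectation has limit superior at most $C\sqrt\delta$. With probability tending to one, $Q_A(w)\le Q_N^*+\delta$ for every $w$.

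Any test in the original experiment is also a test in the enlarged one. Apply Lemma 2 given $(X,W,\beta_0)$, use concavity in the conditional size as before, and let $\delta\to0$.

*Part (ii).* We verify regularity with information $Q_N^*$. This sequence is bounded away from zero because $Q_N^*\ge\mathbb E\operatorname{tr}R/N$. Lemma 4 gives (R3) for each fixed $\epsilon$, and hence when $\epsilon_N\to0$ slowly enough.

Jittering changes $R$ by $O_P(\epsilon_N)$ in operator norm. The maximum in (4) concentrates around its mean, as shown in the proof of Lemma 3. Thus $W^\top RW/N=Q_N^*+o_P(1)$.

Changing the sign of a row of both $X$ and $X'$ changes the sign of the corresponding entry of $RW$. The law of $RW$ is therefore invariant under sign changes, and $\mathbb E(\mathbf 1^\top RW)^2\le N/\omega^2$. Since $Q(W)=W^\top\tilde RW/N$, (R1) follows.

For (R2), apply Lemma 3(b) with $A=\emptyset$, $E=\{i:|z_i(W)|>M\}$ and $\tau\to\infty$. Here $|E|\le N/(\omega M)^2$. By Lemma 3(a) and (R1), $Q_E(W)-Q(W)\le\delta+o_P(1)$ for any $\delta>0$ once $M$ is large. Theorem 3.2 completes the proof. ∎

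**Lemma 1.** *The equation for $q_*$ has a unique solution in $[0,1]$. It lies in $(0,1)$, and $h(0)<h_*<1/\omega<h(1)$. The functions $j_V:=\sigma_V'/(\sigma_V(1-\sigma_V))$ and $\iota_V$ and their first derivatives are bounded uniformly in $V$.*

**Proof of Lemma 1.** The last claim follows from $|\sigma_V''|\le\sigma_V'\le\sigma_V(1-\sigma_V)$, where the second inequality is Jensen's.

Let $L_1=\sigma$, $L_0=1-\sigma$, $V=\gamma^2(1-q)$ and $P_y=(L_y)_V$. Draw $a\sim\mathcal N(\mu,\gamma^2q)$, draw $y$ with probability $P_y(a)$, and put $d:=-(\log P_y)''(a)$. Since $\iota_V=\sum_y(P_y')^2/P_y$ and $\sum_yP_y''=0$, we have $h=\mathbb Ed$.

The operator $\partial_q+\frac{\gamma^2}2\partial_a^2$ annihilates $P_y$ and $P_y'$. It therefore maps $(P_y')^2/P_y$ to $\gamma^2P_y\{(\log P_y)''\}^2$. Hence $h'=\gamma^2\mathbb Ed^2$.

Now $d=1/V-s/V^2$, where $s$ is the variance of the density proportional to $L_y(\cdot)\exp\{-(\cdot-a)^2/2V\}$. Log-concavity of $L_y$ gives $s\le V$, so $0\le d\le1/V$. Also $d$ is not constant, because $\log P_1$ is increasing and so is not a strictly concave quadratic. Thus

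$$\gamma^2h^2<h'\le h/(1-q)\qquad(0<q<1).$$

The second inequality makes $(1-q)h(q)$ nonincreasing, which gives a unique solution $q_*\in(0,1)$. The first makes $h$ strictly increasing and $1/h(q)-\gamma^2(1-q)$ strictly decreasing. So $\omega>1/h(1)$. Finally, $1/\omega>h_*$ because $V_*>0$. ∎

**Lemma 2.** *Consider a sequence of families $(P_s)_{s\in\mathbb R}$ with positive densities and log likelihoods satisfying $|l''|\le C$.*

*(a) For each $s$, $P_s$ and $P_0$ are mutually contiguous.*

*(b) If $\sup_{0\le s\le c}\mathbb E_s|l''(s)+Q|\to0$, then under $P_0$ we have $l'(0)\Rightarrow\mathcal N(0,Q)$ and $l(c)-l(0)=cl'(0)-c^2Q/2+o_P(1)$.*

*(c) There is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$, depending only on $C$ and $c$, such that the following holds in any one family and for any $Q\in[0,C]$. A test of size $\alpha'$ under $P_0$ has power under $P_c$ at most*

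$$\Phi\big(c\sqrt Q+\Phi^{-1}(\alpha')\big)+\varpi\Big(\sup_{0\le s\le c}\mathbb E_s|l''(s)+Q|\Big).$$

**Proof of Lemma 2.** Since $2l(s)\le l(0)+l(2s)+Cs^2$, the likelihood ratio of $P_s$ to $P_0$ has second moment at most $e^{Cs^2}$. The same holds with the roles exchanged. This gives (a) and the uniform integrability of the ratios.

Under the assumption of (b), contiguity gives $l''(s)\to-Q$ in $L^1(P_0)$ for each $s\in[0,c]$. Hence $l(s)-l(0)=sl'(0)-s^2Q/2+o_P(1)$. The score $l'(0)$ has bounded variance, and the likelihood ratios have mean one. So every limit law of the score has moment generating function $e^{s^2Q/2}$ on $[0,c]$, which proves (b).

If (c) failed, there would be a violating sequence along which $Q$ and $\alpha'$ converge. This contradicts (b) and the Neyman–Pearson lemma. ∎

**Lemma 3.** *(a) For each $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, $Q_A(w)\le Q_N^*+\delta$ for all $w$, all $\tau$ and all $|A|\le\epsilon N$.*

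*(b) On $\mathcal X$, for all $w$ and all sets $A$ and $E$,*

$$N^{-1}\sum_{i\in E}z_{A,i}^2\le C\big(Q_{A\cup E}-Q_A+|E|/N+1/\tau\big).$$

**Proof of Lemma 3.** *Part (a).* For a matrix $B$ with at most $N$ rows, let $\mathcal M(B):=\max_ww^\top(\omega I+BB^\top)^{-1}w/N$. Each function in this maximum has gradient $-2zb^\top/N$, where $z=(\omega I+BB^\top)^{-1}w$ and $b=B^\top z$. Here $\|z\|\le\sqrt N/\omega$ and $\|b\|\le\sqrt{N/\omega}$. So $\mathcal M$ is $C$-Lipschitz in the Frobenius norm. For independent $\mathcal N(0,\gamma^2/p)$ entries, it deviates from its mean by $\delta$ with probability at most $2e^{-N\delta^2/C}$.

Fix $A$ with $|A|=k<p$. In (9), restrict to $t=0$ and $b\in\ker X_A$. This gives $Q_A(w)\le k/(N\omega)+\mathcal M(B)$, where $B$ is such a Gaussian matrix of size $(N-k)\times(p-k)$.

Adding rows to $B$ cannot decrease $\mathcal M$, by the variational formula. Adding $k$ independent columns $B_2$ decreases it by at most $\|B_2^\top z\|^2/N$, where $z$ belongs to the previous maximizer. This has mean at most $Ck/N$. Hence $\mathbb E\mathcal M(B)\le Q_N^*+Ck/N$. A union bound over the $e^{O(N\epsilon\log(1/\epsilon))}$ sets $A$ proves (a).

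*Part (b).* Evaluate the quadratic objective for $A$ at the minimizer $(t,b)$ for $A\cup E$. This gives

$$\omega\|z_A-z_{A\cup E}\|^2\le N(Q_{A\cup E}-Q_A).$$

Also $\omega z_{A\cup E}=w-t\mathbf 1-Xb$, with $|t|\le C$ and $\tau\|X_Eb\|^2\le N/\omega$. Combining these bounds on $E$ proves (b). ∎

**Lemma 4.** *For fixed $\epsilon\in(0,1)$, the jittered design satisfies $\mathbb E\operatorname{tr}(\Sigma_W^2)=o(N^2)$.*

**Proof of Lemma 4.** Let $\hat w$ be uniform among the unjittered maximizers, and put $H(X):=\mathbb E[\hat w\hat w^\top\mid X]-I$. Let $H_k$ be the part of degree $k$ in the Hermite expansion of $H$. Then

$$\mathbb E\|\Sigma_W-I\|_F^2=\sum_k(1-\epsilon^2)^k\,\mathbb E\|H_k\|_F^2,\qquad\sum_k\mathbb E\|H_k\|_F^2\le N^2.$$

It suffices to show that $\mathbb E\|H_k\|_F^2=o(N^2)$ for each $k$. We use graph matrices, as in Ahn et al. (2016).

A Hermite monomial in entry $(i,j)$ corresponds to a bipartite multigraph on subjects and covariates, with $k$ edges and with roots $i\ne j$. By symmetry under sign changes of rows and columns, its coefficient vanishes unless the roots are the only vertices of odd degree. In that case a path joins the roots. By symmetry under permutations, the coefficient depends only on the shape $\Gamma$ of the rooted graph.

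Thus $H_k=\sum_\Gamma c_\Gamma M_\Gamma$ is an orthogonal sum of boundedly many terms. Here $M_\Gamma$ sums the normalized monomials over all injective labelings of $\Gamma$. If $\Gamma$ has $\nu$ vertices, none isolated, then $\mathbb E\|M_\Gamma\|_F^2\asymp N^\nu$.

Expand $\mathbb E\operatorname{tr}(M_\Gamma M_\Gamma^\top)^2$ over four labeled copies of $\Gamma$. The first copy shares one root with the second copy and its other root with the fourth. Each term is bounded, and it vanishes unless every labeled edge occurs in at least two copies. A nonzero term therefore uses at most $2\nu$ labels.

Equality would put each label in exactly two copies. That pair of copies would then be constant along the path joining the roots of the first copy, which is impossible. Hence $\mathbb E\|M_\Gamma\|^4\le CN^{2\nu-1}$. It follows that

$$|c_\Gamma|\,\mathbb E\|M_\Gamma\|_F^2=|\mathbb E\,\hat w^\top M_\Gamma\hat w|\le CN^{\nu/2+3/4}.$$

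Therefore $c_\Gamma^2\,\mathbb E\|M_\Gamma\|_F^2\le CN^{3/2}$. ∎

## A.3 Proof of Proposition 1

It suffices to treat a sequence $\epsilon_N\to0$ and a nonrandom sequence $\beta_0\to\mu$. Constants may now depend on $\tau$ and $M_0$. We use Lemmas 5 and 6, which are stated after the proof.

Put $F:=z^\top e(v)/N$ and $\Psi:=\mathbb E_{m,A}F^2$. By (6) and (8), both $|F|$ and $\|e(v)\|/\sqrt N$ are at most $C(1+\|X\|^2)$. With $\chi(y)=y-\omega\sigma(y)$ we have $\rho_j=\omega Y_j+\langle\chi(\eta_j)\rangle$. Differentiating gives

$$F=\langle\zeta_0\rangle-\operatorname{Cov}(\zeta_1,\zeta_2),\tag{11}$$

where

$$\zeta_0=\frac1N\sum_jz_jv_j\chi'(\eta_j),\qquad\zeta_1=\frac1{\sqrt N}\sum_jz_j\chi(\eta_j),\qquad\zeta_2=\frac1{\sqrt N}\sum_jv_j\sigma(\eta_j).$$

All three functions are $C$-Lipschitz in $\eta$, and $\zeta_0$ is bounded.

**Step 1: $\Psi$ is Lipschitz.** Take independent posterior draws $\theta^1,\dots,\theta^4$. By (11), $\Psi=\mathbb E[\Lambda_{12}\Lambda_{34}]$, where

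$$\Lambda_{12}=\zeta_0(\theta^1)-\tfrac12\{\zeta_1(\theta^1)-\zeta_1(\theta^2)\}\{\zeta_2(\theta^1)-\zeta_2(\theta^2)\}.$$

On $\mathcal X$, the differences in braces have bounded moments by (5).

Differentiate along $(\dot X,\dot m)$ with $\|\dot X\|_F^2+\|\dot m\|^2=1$. Then $\dot\eta=\dot m+\dot X\theta$ satisfies $\mathbb E\|\dot\eta\|^2=1$. The score of the joint law of the data and the four draws is $\sum_lS(\theta^l)-3\langle S\rangle$, where

$$S=(Y-\sigma(\eta))^\top\dot\eta+\sqrt\tau\,\varepsilon^\top\dot X_A\theta.$$

Each $\theta^l$ has the same joint law with the data as $\theta$, and $\mathbb ES^2\le1/4+\tau$. By Cauchy–Schwarz, the contributions of the score and of the derivative of $\Lambda_{12}\Lambda_{34}$ are both bounded. Thus $\Psi$ is $C$-Lipschitz in $(X,m)$ for $X\in\mathcal X$. Extend it to all $X$ by projecting onto $\mathcal X$.

**Step 2: choosing a stable near-maximizer.** The function $\Psi$ is convex in each of $v$ and $z$, and $N$ is even. We may therefore take both to be sign vectors. Restrict $m$ to a Euclidean $\delta$-net, at a cost of $C\delta$. This leaves at most $e^{C_\delta N}$ choices $s=(A,m,v,z)$.

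Given $X$, draw $s$ with probability $\pi(s\mid X)\propto e^{\lambda N\Psi(s,X)}$. Its expected value of $\Psi$ is within $C_\delta/\lambda$ of the maximum. Then draw the data from $P_{m,A}$. It suffices to prove that $\mathbb EF^2\to0$ for fixed $\delta$ and $\lambda$, since we can afterwards let $\lambda\to\infty$ and $\delta\to0$.

Pick a subject $i$ uniformly at random. Put $x=x_i$ and $\mathcal C=(i,s,X_{-i})$. Let $P$ be the resulting joint law. Let $\tilde P$ be the law in which $x$ is replaced by an independent Gaussian copy before the data are drawn.

Given $\mathcal C$, the density of $x$ relative to the Gaussian law is proportional to $\pi(s\mid X)$. By Step 1, $\|\nabla_X\log\pi\|_F\le C\lambda N$. Applying the Gaussian logarithmic Sobolev inequality to each row gives

$$\mathrm{KL}(P\|\tilde P)\le\frac1N\cdot\frac{\gamma^2}{2p}\,\mathbb E\|\nabla_X\log\pi\|_F^2\le C\lambda^2.\tag{12}$$

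Since $P(E)\log(1/\tilde P(E))\le\mathrm{KL}+\log2$ for every event $E$, convergence in probability and tightness pass from $\tilde P$ to $P$. We write $\simeq$ when a difference tends to zero in $P$-probability. Constants may now depend on $\lambda$.

**Step 3: removing one subject.** Work on the event that $i\notin A$ and $\|X_{-i}\|\le2\gamma(1+\kappa^{-1/2})$. It is determined by $\mathcal C$, and its probability tends to one. On this event the data other than $Y_i$ are independent of $x$ given $\mathcal C$, under both laws.

A subscript $0$ on $\langle\cdot\rangle$, $\operatorname{Cov}$ or $\hat\theta$ refers to the posterior given these other data. Put

$$\xi=-\sum_{j\ne i}v_j\sigma(\eta_j),\qquad V_\theta=\gamma^2\|\theta-\hat\theta_0\|^2/p,\qquad V=\langle V_\theta\rangle_0,$$

$$\dot\theta=\operatorname{Cov}_0(\theta,\xi),\qquad\dot V=\operatorname{Cov}_0(V_\theta,\xi),\qquad a=m_i+x^\top\hat\theta_0,\qquad\dot a=v_i+x^\top\dot\theta=\partial_va.$$

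By (5), $V\le\gamma^2$, $\|\dot\theta\|\le C\sqrt N$ and $|\dot V|\le C$. Also $\mathbb E[\hat\theta_0\hat\theta_0^\top\mid\mathcal C]\preceq I$, so $a$ is tight.

Under $\tilde P$, a small multiple of $\dot a^2$ has a bounded exponential moment. The entropy inequality and (12) then give $\mathbb E\dot a^2\le C$ under $P$. Since $i$ is uniform, $e_i:=e(v)_i$ and $x^\top\hat\theta$ are also bounded in $L^2(P)$. These bounds make all the integrands below uniformly integrable. We may therefore discard the excluded event and replace quantities related by $\simeq$ inside expectations.

Recall that $L_1=\sigma$ and $L_0=1-\sigma$. When $Y_i=y$, the full posterior is the reduced one reweighted by $L_y(\eta_i)$. Let a superscript $y$ denote the resulting values. Then

$$g_i^y=\langle L_y'\rangle_0/\langle L_y\rangle_0,\qquad\langle\eta_i\rangle^y=\langle\eta_iL_y\rangle_0/\langle L_y\rangle_0.$$

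The denominators are bounded away from zero in probability, by Lemma 5 and the tightness of $a$. Lemma 5 and Gaussian integration by parts give

$$g_i^1-g_i^0\simeq j_V(a),\qquad\langle\eta_i\rangle^y\simeq a+Vg_i^y.$$

The same lemma, applied to the centered version of $\xi/\sqrt N$, gives

$$\partial_v\langle\sigma(\eta_i)\rangle_0\simeq\sigma_V'(a)\dot a+\tfrac12\sigma_V''(a)\dot V.$$

Let $\mathbb E_i$ average over $Y_i$, which equals $y$ with conditional probability $\langle L_y\rangle_0$. Then

$$\mathbb E_i[g_i\,x^\top\hat\theta]=\langle\sigma'(\eta_i)\rangle_0\big(\langle\eta_i\rangle^1-\langle\eta_i\rangle^0\big)\simeq V\iota_V(a).\tag{13}$$

The identity $\sum_y\langle L_y\rangle_0\,\rho_i^y=a$ holds for every $m$. Differentiating it gives

$$\mathbb E_ie_i=\dot a-(\rho_i^1-\rho_i^0)\,\partial_v\langle\sigma(\eta_i)\rangle_0\simeq\dot a-(V+\omega)j_V(a)\big\{\sigma_V'(a)\dot a+\tfrac12\sigma_V''(a)\dot V\big\}.\tag{14}$$

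Next, let $\zeta$ and $\zeta'$ be functions of $\theta$ that do not involve $x$ or $Y_i$. Suppose that their fourth central moments under $\langle\cdot\rangle_0$ are $O_P(1)$. Lemma 5 gives

$$\langle\zeta\rangle-\langle\zeta\rangle_0=\operatorname{Cov}_0(\zeta,L_{Y_i})/\langle L_{Y_i}\rangle_0\simeq0.$$

Applying this also to the product of the centered functions gives

$$\operatorname{Cov}(\zeta,\zeta')\simeq\operatorname{Cov}_0(\zeta,\zeta').\tag{15}$$

The terms with $j=i$ in (11) are negligible. Hence $F\simeq F_0$, where $F_0$ is (11) computed without subject $i$. It is bounded and does not involve $x$ or $Y_i$. Finally, by (5),

$$\|\hat\theta-\hat\theta_0\|=\|\operatorname{Cov}_0(\theta,L_{Y_i})\|/\langle L_{Y_i}\rangle_0=O_P(1).$$

**Step 4: the length of the posterior mean.** Put $\hat q=\|\hat\theta\|^2/p$ and $\hat q_0=\|\hat\theta_0\|^2/p$. Both are bounded in $L^2$, and $\hat q\simeq\hat q_0$. Since $\langle\|\theta\|^2\rangle_0/p\simeq1$, we have $V\simeq\gamma^2(1-\hat q_0)$. Every limit law of $\hat q$ is therefore supported on $[0,1]$.

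We have $\mathbb E\|\langle\varepsilon\rangle\|^2\le\epsilon_NN$. So by (7), $\hat q-p^{-1}\sum_jg_jx_j^\top\hat\theta\to0$ in $L^1$. For a bounded Lipschitz function $\psi$, (13) gives

$$\kappa\,\mathbb E[\psi(\hat q)\hat q]=\mathbb E[\psi(\hat q_0)g_ix^\top\hat\theta]+o(1)=\mathbb E[\psi(\hat q_0)V\iota_V(a)]+o(1).$$

Apply Lemma 6 given $\mathcal C$, with $f=0$. Together with (12), it shows that the conditional mean of the last integrand given $(\mathcal C,x)$ is $\simeq$ its average over a Gaussian $x$. We may therefore evaluate the last expectation under $\tilde P$. There $a$ is conditionally $\mathcal N(m_i,\gamma^2\hat q_0)$, and $m_i\to\mu$.

Thus every limit law of $\hat q$ integrates $\psi(q)\{\kappa q-\gamma^2(1-q)h(q)\}$ to zero, for every $\psi$. Lemma 1 gives

$$\hat q_0\simeq q_*,\qquad V\simeq V_*.$$

**Step 5: conclusion.** Put

$$f_1=1-\iota_{V_*}/h_*,\qquad f_2=-j_{V_*}\sigma_{V_*}''/(2h_*).$$

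These functions and their derivatives are bounded. Since $V_*+\omega=1/h_*$, (14) gives

$$\mathbb EF^2=\mathbb E[z_ie_iF]=\mathbb E\big[z_iF_0\{f_1(a)\dot a+f_2(a)\dot V\}\big]+o(1).$$

Let $a_*\sim\mathcal N(\mu,\gamma^2q_*)$. The definition of $h_*$ gives $\mathbb Ef_1(a_*)=0$. Apply Lemma 6 given $\mathcal C$, with

$$f=F_0f_1(m_i+\cdot),\qquad\tilde f=F_0(v_if_1+\dot Vf_2)(m_i+\cdot).$$

By Step 4, $\mathbb E\bar f^2\to0$. As before, we may therefore average over a Gaussian $x$. By Gaussian integration by parts, the average of the expression in braces is $\simeq$

$$T_0:=k_1\hat\theta_0^\top\dot\theta/p+k_2\dot V,\qquad k_1=\gamma^2\mathbb Ef_1'(a_*),\quad k_2=\mathbb Ef_2(a_*).$$

Now $T_0$ is the covariance under $\langle\cdot\rangle_0$ of the two functions

$$\frac{\sqrt N}p\big(k_1\hat\theta_0^\top\theta+k_2\gamma^2\|\theta-\hat\theta_0\|^2\big)\qquad\text{and}\qquad\frac\xi{\sqrt N}.$$

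Both have central moments $O_P(1)$ by (5). Replacing $\hat\theta_0$ by $\hat\theta$ changes the first by an affine function with gradient $O_P(N^{-1/2})$. By (15), $T_0\simeq T$, where $T$ is the same covariance computed from all subjects. Both $T_0$ and $T$ are bounded in $L^2$.

Neither $T$ nor $F$ depends on $i$, and $z\perp\mathbf 1$. Therefore

$$\mathbb EF^2=\mathbb E[z_iFT]+o(1)=\mathbb E[FT\,z^\top\mathbf 1/N]+o(1)=o(1).\qquad∎$$

**Lemma 5.** *Let $\langle\cdot\rangle$ be a fixed law on $\mathbb R^p$ with mean $\hat\theta$ that satisfies (5). Put $V_\theta=\gamma^2\|\theta-\hat\theta\|^2/p$ and $V=\langle V_\theta\rangle$. For $m\in\mathbb R$ and $x\sim\mathcal N(0,\gamma^2I/p)$, put $\eta=m+x^\top\theta$ and $a=m+x^\top\hat\theta$. Suppose that $f''$ is a Schwartz function, $\langle\xi\rangle=0$ and $\langle\xi^2\rangle\le1$. Then, in $L^2$ with respect to $x$ and with constants depending only on $f$ and $\gamma$,*

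$$\langle f(\eta)\rangle=f_V(a)+O(p^{-1/2}),$$

$$\langle\xi f(\eta)\rangle=f_V'(a)\,x^\top\langle\xi\theta\rangle+\tfrac12f_V''(a)\langle\xi V_\theta\rangle+O(p^{-3/4}).$$

**Proof of Lemma 5.** Both formulas are exact for affine $f$. Up to an affine function, $f(y)$ is an integral of $(e^{\mathrm iky}-1-\mathrm iky)/k^2$ against a Schwartz function of $k$. It therefore suffices to treat $f(y)=e^{\mathrm iky}$, with constants of order $k^2(1+k^2)$. The factor $e^{\mathrm ika}$ is common to all terms, and we remove it.

Put $\tilde\theta=\theta-\hat\theta$, and let $r=\gamma^2\tilde\theta^\top\tilde\theta'/p$ for two independent draws. By (5), $V_\theta-V$ and $r$ are $O(p^{-1/2})$ in every $L^s$. Linear forms in $\tilde\theta$ with unit coefficient vectors have bounded moments.

Put $d_\theta=e^{-k^2V_\theta/2}$ and $d=e^{-k^2V/2}$, and write

$$e^{\mathrm ikx^\top\tilde\theta}=d_\theta(1+\mathrm ikx^\top\tilde\theta)+\mathcal R_\theta.$$

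A Gaussian calculation gives

$$\mathbb E_x\mathcal R_\theta\overline{\mathcal R_{\theta'}}=d_\theta d_{\theta'}(e^{k^2r}-1-k^2r),\qquad d_\theta d_{\theta'}e^{k^2|r|}\le1.$$

For the first formula, $\langle d_\theta\rangle-d$ and the vector $\langle d_\theta\tilde\theta\rangle=\langle(d_\theta-d)\tilde\theta\rangle$ are both $O(k^2p^{-1/2})$. Also $\mathbb E_x|\langle\mathcal R_\theta\rangle|^2\le k^4\langle r^2\rangle/2$. This proves the formula.

For the second, Taylor's theorem and Hölder's inequality give

$$\langle\xi d_\theta\rangle=-\tfrac12k^2d\langle\xi V_\theta\rangle+O(k^4/p),\qquad\|\langle\xi(d_\theta-d)\tilde\theta\rangle\|=O(k^2p^{-1/2}).$$

These produce the two main terms. The remainder satisfies

$$\mathbb E_x|\langle\xi\mathcal R_\theta\rangle|^2\le\frac{k^4\gamma^4}{2p^2}\|\langle\xi d_\theta\tilde\theta\tilde\theta^\top\rangle\|_F^2+k^6\langle|\xi\xi'||r|^3\rangle.$$

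The last term is $O(k^6p^{-3/2})$. If $\|B\|_F=1$, then $\tilde\theta^\top B\tilde\theta$ has mean at most $\sqrt p$ in absolute value and variance at most $4$. Since $\langle\xi d_\theta\rangle=O(k^2p^{-1/2})$, the Frobenius norm above is $O(1+k^2)$. ∎

**Lemma 6.** *Let $x\sim\mathcal N(0,\gamma^2I/p)$ be independent of random vectors $y,b$ and random functions $f,\tilde f$. Suppose that $\mathbb Eyy^\top\preceq I$ and $\|b\|\le C\sqrt p$. Suppose also that $f$, $\tilde f$ and their derivatives are bounded by $C$. Put*

$$\mathcal H(x)=\mathbb E[f(x^\top y)\,x^\top b+\tilde f(x^\top y)\mid x],\qquad\bar f=\mathbb E_xf(x^\top y).$$

*Then $\operatorname{Var}\mathcal H(x)\le C'(1/p+\mathbb E\bar f^2)$.*

**Proof of Lemma 6.** For every scalar random variable $\zeta$ we have $\|\mathbb E[\zeta y]\|^2\le\mathbb E\zeta^2$. Write

$$\nabla\mathcal H=B(x)+\mathbb E[(f'\,x^\top b+\tilde f')\,y\mid x],\qquad B(x)=\mathbb E[f(x^\top y)\,b\mid x].$$

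By the inequality just stated, the second term has bounded mean square. Applying the inequality to each row of $\nabla B=\mathbb E[f'\,by^\top\mid x]$ gives $\|\nabla B\|_F^2\le Cp$.

The Gaussian Poincaré inequality, whose constant is $\gamma^2/p$, now gives $\mathbb E\|B-\mathbb EB\|^2\le C$. Also $\|\mathbb EB\|^2\le Cp\,\mathbb E\bar f^2$. A second application of the Poincaré inequality, to $\mathcal H$, proves the lemma. ∎

## A.4 Proof of Theorem 4.1

We use two facts about Gaussian matrices (Bai and Silverstein, 2010). First, the smallest eigenvalue of $XX^\top$ tends to $\gamma^2\max(0,1-\kappa^{-1/2})^2$, so $\|R\|\to\bar h$. Second, the spectrum converges to the Marchenko–Pastur law. Thus $\operatorname{tr}R/N$ tends to the unique positive solution $y$ of

$$1/y=\omega+\gamma^2/(1+\gamma^2y/\kappa).$$

By (2), $1-q_*=1/(1+\gamma^2h_*/\kappa)$, so this solution is $h_*$. The limit law is not a point mass, so $h_*<\bar h$. Lemma 1 gives $\bar h<h(1)$.

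Each off-diagonal entry of $R$ has mean zero by sign symmetry and is $C$-Lipschitz in $X$. Gaussian concentration gives $\max_{i\ne j}|R_{ij}|\to0$ in probability.

*Part (i).* A blocking design can be generated by pairing at random within each block and then flipping a coin for each pair. Hence $\|\Sigma_W\|\le2$, which gives (R3).

Condition on $X$ and the pairs. Khintchine's inequality gives $\mathbb Ez_i(W)^4\le C$, and (R2) follows. The matrix $R-\tilde R$ has rank one and bounded norm. So the conditional mean of $Q(W)$ is

$$\operatorname{tr}R/N+O\big(\max_{i\ne j}|R_{ij}|\big)+O(1/N).$$

Its conditional variance is $O(\|\tilde R\|_F^2/N^2)=O(1/N)$. This proves (R1) with $Q_N=h_*$.

*Part (ii).* Uniformly in $i\ne j$, we have $x_i^\top x_j\to0$ and $\|x_i\|^2\to\gamma^2$ in probability. Given $X$ and the pairs, the linear predictors of any four subjects are therefore asymptotically independent $\mathcal N(\mu,\gamma^2)$ variables. Averages of bounded continuous functions over pairs converge to their expectations.

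Put $\bar v=\mathbb E\sigma(\mu+\gamma Z)$, and condition also on $(\theta,\beta_0)$. Then $W^\top Y$ is a sum of $n$ independent bounded terms with total mean $\sqrt N\{c\,h(1)+o_P(1)\}$. Its variance and the number of discordant pairs are both $N\bar v(1-\bar v)+o_P(N)$.

The signed CMHT statistic is $W^\top Y$ divided by the square root of that number. It is therefore asymptotically normal with variance one and mean $c\,h(1)/\sqrt{\bar v(1-\bar v)}=c\sqrt{h(0)}$.

*Part (iii).* The upper bound follows from $\|R\|\to\bar h$.

For the first lower bound we use sign rounding, as Bhat et al. (2020) do for linear models. The eigenvectors of $R$ may be taken Haar distributed and independent of its eigenvalues. Let $o$ be a top unit eigenvector and let $w=\operatorname{sign}(o)$. Then $(w^\top o)^2/N\to2/\pi$. Given $o$ and the eigenvalues, the mean of $w^\top Rw$ is

$$\|R\|(w^\top o)^2+\{N-(w^\top o)^2\}\,\frac{\operatorname{tr}R-\|R\|}{N-1}.$$

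Dividing by $N$ gives the limit $h_*+\frac2\pi(\bar h-h_*)$.

For the second lower bound we use the capacity of the symmetric perceptron. It was proved by Perkins and Xu (2021) under an analytic condition that Abbe et al. (2021) verified. Let $\Xi$ be an $N\times p$ standard Gaussian matrix, and suppose that $\mathbb P(|Z|\le k)^\kappa>1/2$. Then, with probability tending to one, some sign vector satisfies $\|\Xi^\top w\|_\infty\le k\sqrt N$.

Take $\Xi=\sqrt pX/\gamma$ and any $k>k_\kappa$. The resulting $w$ has $\|X^\top w\|^2\le\gamma^2k^2N$. Jensen's inequality gives $w^\top Rw/N\ge1/(\omega+\gamma^2k^2)$. Letting $k\downarrow k_\kappa$ completes the proof. ∎
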